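# Optimal Policies in non-Markov Automata Games: A Proof by Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Pendrith and McGarity (1997) showed that the optimal observation-based policies of a non-Markov decision process are learning equilibria under undiscounted first-visit Monte Carlo credit assignment, and that discounting or temporal differences can destroy this property. In this paper we simplify the proofs of both halves of their result. For the positive half, we run two policies on the same random numbers, after which the theorem is a one-line calculation with no lemmas. For the negative half, one construction with two observations replaces three counter-examples and an extension argument.

## Introduction

A *direct* reinforcement learning (RL) method treats its observations as states, whether or not they have the Markov property (Singh, Jaakkola, & Jordan 1994). The least one might ask of such a method is that it should have no reason to leave the best policy it can represent.

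The main theorem of Pendrith and McGarity (1997, Theorem 1; see also 1998) gives this guarantee for undiscounted first-visit Monte Carlo learning. Their proof divides the traces according to whether they visit a given observation, and expresses integrals over traces as sums over first-visit histories. Two lemmas then compare these sums under two policies.

The shortest earlier argument we know of is due to Perkins (2001; 2002), who proves the corresponding result for his own definition of action value. He splits the return at the first occurrence of an observation, and uses the fact that the earlier part has the same expectation under both policies. To recover Pendrith and McGarity's statement, one also needs the two policies to have the same probability of visiting the observation. Related results hold for games of imperfect recall (Piccione & Rubinstein 1997; Tewolde *et al.* 2023).

The idea that rewards before the first visit cancel belongs to this earlier work. Our simplification is to cancel them before taking any expectation, so that no comparison between two distributions on traces remains to be justified. The device we use, common random numbers, is standard. Ng and Jordan (2000) apply it to policy search, and Delattre and Fournier (2025) couple two policies up to an entrance time in a Markov decision process.

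## Learning Automata Games

In the automata game view of RL (Witten 1977; Wheeler & Narendra 1986), each observation $s$ is a player. Its strategy is a probability distribution $\pi_s$ on its actions, and an *observation-based policy* $\pi$ specifies a strategy for every player. A *deviation at $s$* is a policy $\pi'$ that agrees with $\pi$ at all other observations.

## Learning Equilibria

A player judges its strategy by the return that the credit assignment method reports to it. A policy is a *learning equilibrium* if no player reached with positive probability can increase its expected reported return by a deviation. If the method consults a table of current value estimates, the table is held fixed in this comparison.

For first-visit Monte Carlo, this is the condition established in Pendrith and McGarity's proof; we write it out in (1) below. We return after the proofs to its relation with greedy action selection.

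## hPOMDPs

An hPOMDP is a decision process that is Markov once the whole history is included in the state. Its *trace* is a sequence

$$s_0,a_0,r_0,\;s_1,a_1,r_1,\;\ldots$$

of observations, actions and real rewards. The observations and actions come from finite sets. The process specifies the conditional distribution of each observation and each reward given all earlier entries, and this dependence may be arbitrary. The conditional distribution of $a_t$ is $\pi_{s_t}$.

A trace that terminates is padded with terminal symbols and zero rewards. We do not assume termination or ergodicity, and an observation may be visited any number of times.

## A Common Framework for All Policies

### Policy Values and Observation Values

For a discount factor $\gamma\in[0,1]$, the value of a policy is

$$J(\pi)=E^\pi\Big[\sum_{t\ge0}\gamma^t r_t\Big].$$

A policy is *optimal* if it maximises $J$ over the observation-based policies.

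Given an observation $s$, let $\tau$ be the time of its first visit, with $\tau=\infty$ if there is none. We call $s$ *reachable* under $\pi$ if $\Pr^\pi(\tau<\infty)>0$. The expected first-visit Monte Carlo return is then

$$V^\pi(s)=E^\pi\Big[\sum_{t\ge\tau}\gamma^{t-\tau}r_t\;\Big|\;\tau<\infty\Big].$$

This is the observation value of Pendrith and McGarity, who write it as an average over first-visit histories. Like them, we take the values to be well defined: the returns above converge almost surely and have finite expectations.

Thus $\pi$ is a learning equilibrium for first-visit Monte Carlo when

$$V^{\pi'}(s)\le V^\pi(s)\quad\text{for every reachable $s$ and every deviation $\pi'$ at $s$.}\tag{1}$$

### Sharing the Random Numbers

Label the observations and actions by integers, and let $u_1,u_2,\ldots$ be independent and uniform on $(0,1)$. To run a policy, take the $k$th entry of the trace to be the least $x$ with $F(x)\ge u_k$, where $F$ is that entry's distribution function given the preceding entries. The entry is at most $y$ exactly when $u_k\le F(y)$, so the trace has the correct distribution. The same numbers $u_k$ can be used for every policy.

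## Analysis of Direct Learning Methods

We begin with the positive result.

**Theorem 1** (Pendrith & McGarity) *In an hPOMDP with $\gamma=1$, every optimal observation-based policy is a learning equilibrium for first-visit Monte Carlo credit assignment.*

**Proof** Let $\pi$ be optimal, $s$ reachable, and $\pi'$ a deviation at $s$. Run $\pi$ and $\pi'$ on the same random numbers, obtaining rewards $r_t$ and $r'_t$. The two runs perform identical computations until an action must be chosen at $s$. They therefore have the same first-visit time $\tau$, possibly infinite, and $r'_t=r_t$ for all $t<\tau$. Hence

$$0\;\ge\;J(\pi')-J(\pi)\;=\;E\Big[\sum_{t\ge\tau}(r'_t-r_t)\Big]\;=\;\Pr(\tau<\infty)\,\big[V^{\pi'}(s)-V^\pi(s)\big],$$

the sum being empty when $\tau=\infty$. Dividing by $\Pr(\tau<\infty)>0$ gives (1). □

The proof uses optimality only against the deviation in question. So it also shows that a best deterministic policy is stable against deterministic deviations.

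We turn to the negative results. The methods concerned all report, for a visit at time $t$, a return of the form

$$\sum_{k\ge0}w_k\gamma^k r_{t+k}\;+\;b,\qquad w_0=1,\quad 0\le w_k\le1.\tag{2}$$

The correction $b$ depends only on the table of estimates and on the observations and actions after time $t$. Table 1 lists the cases, writing $v_j$ for the table's estimate at time $j$ (zero after termination). One-step Q-learning is the case $n=1$, with $v_j$ the largest table entry for $s_j$.

| Method | $w_k$ | $b$ |
|---|---|---|
| Monte Carlo | $1$ | $0$ |
| $n$-step corrected truncated return (Watkins 1989) | $1$ for $k<n$, otherwise $0$ | $\gamma^n v_{t+n}$ |
| TD($\lambda$) (Sutton 1988) | $\lambda^k$ | $(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\gamma^k v_{t+k}$ |

Table 1: Credit assignment methods in the form (2).

**Theorem 2** *Suppose a method of the form (2) has $\gamma w_n<1$ for some $n\ge1$. Then there is a finite-horizon hPOMDP with two non-terminal observations whose unique optimal observation-based policy is not a learning equilibrium, whatever the table of estimates.*

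**Proof** Observation A has actions 0 and 1, and observation B has a single action. A fair coin selects one of the two observation sequences in Table 2, at the end of which the process terminates. If action 0 is taken at A, all rewards are zero. If action 1 is taken, the non-zero rewards are as shown. The first observation reveals the coin, so this is an hPOMDP.

| Observation sequence | Rewards if action 1 is taken |
|---|---|
| A, then $n$ copies of B | $r_0=r_n=1$ |
| B, then A | $r_1=-c$ |

Table 2: Reward schedule for Theorem 2.

Let $p$ be the probability of action 1. The observations and actions following A do not depend on the choice made there, so neither does $b$. The policy value and the expected return reported to A are therefore, respectively,

$$\frac p2\,(1+\gamma^n-\gamma c)\qquad\text{and}\qquad \frac p2\,(1+w_n\gamma^n-c)+E[b].$$

Since $\gamma<1$ or $w_n<1$, we have $\gamma(1+w_n\gamma^n)<1+\gamma^n$. We may thus choose $c$ slightly larger than $1+w_n\gamma^n$ while keeping $\gamma c<1+\gamma^n$. The policy value then strictly increases with $p$, and the expected reported return strictly decreases. So $p=1$ is the only optimal policy, and player A gains by deviating to $p=0$. □

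**Corollary 1** *The guarantee of Theorem 1 fails for Monte Carlo returns at every $\gamma<1$. At every $\gamma\in[0,1]$, it also fails for 1-step Q-learning, for $n$-step corrected truncated returns, and for TD($\lambda$) with $\lambda<1$.*

**Proof** An $n$-step return has $w_n=0$. In each of the other cases, $\gamma w_1<1$. □

This recovers Theorems 2, 3 and 4 and Corollary 1 of Pendrith and McGarity (1997). No limiting table values have to be estimated, and no assumption about exploration or tie-breaking is needed.

## From Strategies to Single Actions

In condition (1), a player who changes strategy does so at every visit. Pendrith and McGarity's informal description of a learning equilibrium might also be read as asking that $\pi$ be greedy for $Q^\pi(s,a)$. This is the expected first-visit return when $a$ is taken at the first visit to $s$ only, and $\pi$ is followed afterwards.

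If $s$ cannot be visited twice, then $V^{\pi'}(s)=\sum_a\pi'_s(a)Q^\pi(s,a)$ for every deviation $\pi'$ at $s$, and the two readings agree. Likewise, Theorem 2 holds under either reading, because A is visited exactly once.

With repeated visits, however, the greedy version of Theorem 1 is false. Take $\gamma=1$ and a process that presents a single observation $s$ twice and then terminates. Action 0 always pays zero, while action 1 pays $1$ at the first step and $-2$ at the second. Choosing action 1 with probability $p$ gives $J=-p$, so the optimal policy $\pi$ always takes action 0. Yet $Q^\pi(s,1)=1>0=Q^\pi(s,0)$.

The general theorem must therefore be understood in the sense of (1), as it is in the original proof. The distinction between the two kinds of deviation is familiar from the absent-minded driver problem (Piccione & Rubinstein 1997). Perkins (2002) also defines his action values by a change that lasts for the whole trace.

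## Conclusions

When two policies differ at one observation and share their random numbers, their traces coincide until that observation's player first acts. Without discounting, the change in the player's actual return therefore equals the change in the total return on every pair of traces, and averaging gives the equilibrium theorem. Discounting and temporal differences make the player weight rewards differently from the policy value, and a single reward schedule turns either discrepancy into an unstable optimum.
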